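# UP TO \(\exp(\sqrt n)\) PARALLEL EVALUATIONS DO NOT CHANGE THE ORDER OF COMPLEXITY OF DETERMINISTIC NON-SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations a bundle method, or any other black-box method, can save by evaluating the objective at \(Q\) points per iteration. Consider 1-Lipschitz convex functions on the Euclidean unit ball of \(\mathbb R^n\), with \(n\) sufficiently large, accuracy \(\epsilon\le1/34\) and \(Q\le\exp(\sqrt n)\). We prove that the worst-case number of iterations of the best deterministic method is of order \(n\ln(1+1/(n\epsilon^2))\), as it is for \(Q=1\). The same lower bound holds for primal recovery in Lagrangian relaxation. On the cube, for \(\epsilon<1/4\) and \(\ln(4nQ)\) at most a small multiple of \(n\), we prove a deterministic lower bound of order \(n\ln(1/\epsilon)/\ln(4nQ)\). This raises the exponent in Nemirovski's bound from \(1/3\) to \(1\). The restriction to deterministic methods is necessary, since randomized methods are known to be faster in part of this range.

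**Key words.** bundle method, parallel oracle, lower complexity bound, Lagrangian relaxation, primal recovery

**AMS subject classifications.** 90C25, 90C60, 68Q17

## 1. Introduction

In this paper, we study the number of iterations needed to solve
\[
\text{minimize } f(x),\quad \|x\|\le1,
\]
within accuracy \(\epsilon\), where \(f:\mathbb R^n\to\mathbb R\) is convex, 1-Lipschitz for the norm \(\|\cdot\|\), and known only through an oracle.

A bundle method collects cutting planes of \(f\) and minimizes a stabilized model to decide where to evaluate next. Its designer has much freedom. Harada [12] allows inexact cutting planes, inexact model minimization and the interior proximal distances of Auslender and Teboulle [1], and applies the resulting method to Lagrangian relaxation. In that application, subproblems for different multipliers can be solved independently. It is therefore natural to generate many cutting planes at once, and to hope that a suitable stabilizing term will turn the richer model into fewer iterations.

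Nemirovski [16] posed the general question in 1994: how far can the complexity be reduced by \(Q\) simultaneous evaluations? We answer it for deterministic methods on the Euclidean ball when \(Q\le\exp(\sqrt n)\). For large \(n\) and \(\epsilon\le1/34\), the number of iterations is
\[
\Theta\Big(n\ln\Big(1+\frac1{n\epsilon^2}\Big)\Big),\tag{1.1}
\]
with absolute constants (Theorem 4.6). The lower bound permits any stabilizing term, unlimited computation and an exact oracle. We compare it with earlier work from three points of view: dimension, accuracy and randomization.

Firstly, we consider the dimension. Let \(Q\) be polynomial in \(n\). Up to logarithms, the rate \(1/\epsilon^2\) of the subgradient method was shown to be optimal for \(n^{1/3}\) iterations in [2], and for \(n^{1/2}\) iterations by Bubeck, Jiang, Lee, Li and Sidford [6]. Other norms are treated in [9]. These bounds also cover randomized methods, and we know of no stronger ones for deterministic methods. By (1.1), the subgradient method is optimal among deterministic methods for order \(n\) iterations, which is the whole range in which it is optimal sequentially.

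Secondly, we consider high accuracy. On the cube, the sequential complexity is of order \(n\ln(1/\epsilon)\) [17], while the parallel lower bound of [16] is of order \((n/\ln(2nQ))^{1/3}\ln(1/\epsilon)\). A bound of order \(n/\ln n\) is known for exact submodular minimization [7], but it corresponds to exponentially small \(\epsilon\). Theorem 3.2 replaces the exponent \(1/3\) by \(1\) for deterministic methods and every \(\epsilon<1/4\). For large \(n\), \(\epsilon\le n^{-2}\) and \(Q\le\exp(\sqrt n)\), we also remove the logarithm of \(nQ\).

Thirdly, we consider randomization. Randomized smoothing does profit from parallel evaluations [10]. It attains \(n^{1/3}\epsilon^{-2/3}\) iterations up to logarithms [6], also on the cube [8]. At \(\epsilon=n^{-1/2}\) this is \(n^{2/3}\), whereas (1.1) is of order \(n\). Hence this speed-up cannot be derandomized. Separations of a similar kind are known for volume computation [4] and for non-smooth nonconvex optimization [13].

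Our proofs use a resisting oracle in the sense of [17]. The classical hard function is a maximum of linear pieces, one of which is revealed in each iteration. An inexact oracle can withhold the other pieces. An exact oracle has to keep them below the values already reported, and the constructions in [2, 6, 16] achieve this through offsets which accumulate. We instead maintain a set of slopes that remain admissible in the future. Each query is answered by a slope from a small extreme part of this set, and that part is then discarded. By concentration of measure, all slopes used in one iteration can be taken close to a single vector, so together they are hardly more useful than one cutting plane. On the ball we also borrow two devices from discrepancy theory: freezing nearly tight constraints [15] and controlling their slacks by a barrier [3].

Section 2 defines the model and gives two general facts. Section 3 treats the cube, where the idea is simplest, and Section 4 proves (1.1). Section 5 treats Lagrangian relaxation. Section 6 treats smooth objectives and methods with few random bits. Section 7 lists the remaining questions.

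We write \(|\cdot|\) for the Euclidean norm and \(t_+=\max\{t,0\}\). For a subspace \(H\subset\mathbb R^n\), \(\gamma_H\) is the standard Gaussian measure on \(H\), regarded as a measure on \(\mathbb R^n\). The letters \(c,C\) denote positive absolute constants. No constant is optimized.

## 2. Methods with parallel evaluations

A *method* is a deterministic rule which, in iteration \(l\), chooses a nonempty set \(X_l\subset\mathbb R^n\) of at most \(Q\) queries from the previous answers. The answer to a query \(q\) is the germ of \(f\) at \(q\). Thus it contains \(f(q)\), all of \(\partial f(q)\) and any higher derivatives, and two functions which agree near \(q\) give the same answer. An exact cutting plane is also a valid inexact one, so our lower bounds cover the oracle of [12].

Let \(N(n,Q,\epsilon)\) be the least number of iterations after which some method outputs an \(\epsilon\)-optimal feasible point for every convex 1-Lipschitz \(f\). We write \(N_2\) for the Euclidean norm and \(N_\infty\) for the maximum norm.

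**Definition 2.1.** Fix \(n\), \(Q\) and the norm. A pair \((k,\eta)\), with \(k\ge1\) an integer and \(0<\eta\le1\), is *attainable* if for every method there is a convex 1-Lipschitz \(f\) such that

(R1) \(f(q)\ge0\) for every query \(q\) in the first \(k\) iterations on \(f\);

(R2) \(f(x^*)\le-\eta\) for some \(x^*\) with \(\|x^*\|\le1\).

The output of a method can be treated as a query in one more iteration. Therefore
\[
(k,\eta)\text{ attainable and }\epsilon<\eta\quad\Longrightarrow\quad N(n,Q,\epsilon)\ge k.\tag{2.1}
\]
The following lemma is a form of the usual rescaling argument [16, 17].

**Lemma 2.2.** *If \((k,\eta)\) and \((k',\eta')\) are attainable, so is \((k+k',\eta^2\eta'/50)\).*

*Proof.* A fixed shift and rescaling of the objective can be absorbed into the method. It therefore suffices to find, for a given method, a convex 1-Lipschitz function which is at least \(-\eta/2\) at all queries of \(k+k'\) iterations, and at most \(-\eta/2-\eta^2\eta'/40\) at a point of norm at most \(5/4\).

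Germs of \(f\) determine germs of \(F=\max\{f,\|\cdot\|-2\}\). Hence running the given method on \(F\) defines a method for \(f\). Choose \(f,x^*\) for this method and the pair \((k,\eta)\). With \(r=\eta/4\), put
\[
F_h(x)=\max\Big\{F(x),\ -\frac\eta2+\frac{\eta r}{10}\,h\Big(\frac{x-x^*}{r}\Big)\Big\}.
\]
Store the first \(k\) iterations on \(F\), and continue the given method with answers from \(F_h\). This defines a method for \(h\). Choose \(h,y^*\) for it and the pair \((k',\eta')\).

By (R2), \(h(y)\le1+\|y\|\). At a query \(q\) of the first \(k\) iterations, the second term of \(F_h\) is thus at most
\[
-\frac\eta2+\frac\eta{10}(2+\|q\|)<\max\{0,\|q\|-2\}\le F(q).
\]
So the stored answers are correct for \(F_h\), and \(F_h\ge-\eta/2\) at all queries of the \(k+k'\) iterations. At \(x^*+ry^*\) we have \(F\le-3\eta/4\), and the second term is at most \(-\eta/2-\eta^2\eta'/40\). \(\square\)

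For completeness we record a sequential upper bound. It interpolates between the classical bounds for the subgradient and center of gravity methods, and we claim no novelty for it.

**Proposition 2.3.** \(N_2(n,1,\epsilon)\le1+5n\ln(1+64/(n\epsilon^2))\).

*Proof.* Let \(x^*\) minimize \(f\) on the ball, and put \(F(x)=f(x)+(|x|-1)_+\). This function is 2-Lipschitz, and the projection of \(x\) onto the ball has \(f\)-value at most \(F(x)\). So it suffices to query a point with \(F\le f(x^*)+\epsilon\).

Let \(\tau=\epsilon/8\), and start with the Gaussian density of mean \(0\) and covariance \((\tau^2+1/n)I\). In iteration \(i\), query the mean \(x_i\) of the current density. Stop if \(0\in\partial F(x_i)\). Otherwise let \(g_i\) be a subgradient scaled to unit length, and multiply the density by \(e^{-\phi_i}\), where
\[
\phi_i(x)=(1+2\langle g_i,x-x_i\rangle/\epsilon)_+ .
\]
The density stays log-concave. A halfspace containing the mean of such a density has at least the fraction \(1/e\) of its mass [14]. Thus each iteration multiplies the total mass by at most \(1-e^{-1}(1-e^{-1})\le e^{-1/5}\).

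Suppose that the first \(t\) queries fail. Then \(\langle g_i,x^*-x_i\rangle\le-\epsilon/2\), so \(\phi_i\) has expectation at most \(1/(4\sqrt{2\pi})<1/10\) under the Gaussian law with mean \(x^*\) and covariance \(\tau^2I\). The relative entropy of this law with respect to the initial one is at most \(\frac n2\ln(1+1/(n\tau^2))\). Jensen's inequality, applied to the total mass, gives
\[
\frac t5\le\frac t{10}+\frac n2\ln\Big(1+\frac{64}{n\epsilon^2}\Big).\qquad\square
\]

## 3. A resisting oracle on the cube

In this section the norm is the maximum norm. Put
\[
\delta=\frac1{4nQ},\qquad d=\lceil128\ln(1/\delta)\rceil,\qquad k=\Big\lfloor\frac n{32d}\Big\rfloor .
\]
Let \(\mu\) be the uniform measure on words \(\omega\in\{\pm e_1,\dots,\pm e_n\}^d\). The average \(g(\omega)\) of the letters has \(\ell_1\)-norm at most one.

A function of \(\omega\) that is 1-Lipschitz for the Hamming distance deviates from its mean by at least \(t\), in a given direction, with probability at most \(e^{-2t^2/d}\) [5, Theorem 6.2]. Apply this to the distance from a set \(S\) with \(\mu(S)\ge\delta\). The lower tail bounds its mean by \(\sqrt{d\ln(1/\delta)/2}\le d/16\). The upper tail then gives
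\[
\mu\{\omega:\operatorname{dist}(\omega,S)>d/8\}\le\delta.\tag{3.1}
\]

**Proposition 3.1.** *If \(k\ge1\), then \((k,1/4)\) is attainable.*

*Proof.* Fix a method and numbers \(1/4\ge b_1>\dots>b_k\ge0\). We maintain decreasing sets \(A_l\) of words with \(\mu(A_l)\ge1-(l-1)Q\delta\ge3/4\). The set \(A_1\) consists of all words.

In iteration \(l\), for each \(q\in X_l\), let \(t_{l,q}\) be the largest number such that the *cap*
\[
S_{l,q}=\{\omega\in A_l:\langle g(\omega),q\rangle\ge t_{l,q}\}
\]
has measure at least \(\delta\). At least half of all words satisfy \(\langle g(\omega),q\rangle\ge0\), so \(t_{l,q}\ge0\).

We now choose a word \(u_l\). Call one of its letters *repeated* if the same coordinate occurs, with either sign, earlier in the concatenation \(u_1\cdots u_l\). For a random \(u_l\), each letter is repeated with probability at most \(kd/n\le1/32\). Hence more than \(d/8\) letters are repeated with probability at most \(1/4\). By (3.1) and \(Q\delta\le1/4\), we can choose \(u_l\) with at most \(d/8\) repeated letters and within distance \(d/8\) of every cap.

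Take \(\omega_{l,q}\in S_{l,q}\) within this distance of \(u_l\). Answer the queries with
\[
f_l(x)=\max_{j\le l,\ q\in X_j}\{\langle g(\omega_{j,q}),x\rangle+b_j\},
\]
and set
\[
A_{l+1}=\{\omega\in A_l:\langle g(\omega),q\rangle\le t_{l,q}\text{ for all }q\in X_l\}.
\]
By the maximality of \(t_{l,q}\), this removes measure at most \(Q\delta\).

For \(q\in X_l\), we have \(f_l(q)\ge t_{l,q}+b_l\ge0\). Every later piece comes from a word in \(A_{l+1}\), so its value at \(q\) is strictly less than \(t_{l,q}+b_l\). Thus \(f_k=f_l\) near \(q\). By induction, the method makes exactly these queries when it is run on \(f_k\), and (R1) holds.

If coordinate \(i\) first occurs in \(u_1\cdots u_k\) as \(\sigma e_i\), put \(x_i^*=-\sigma\). Set the other coordinates to zero. At least \(3d/4\) letters of each \(\omega_{l,q}\) have inner product \(-1\) with \(x^*\). Hence \(f_k(x^*)\le-1/2+1/4\), which is (R2). \(\square\)

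**Theorem 3.2.** *If \(n\ge C\ln(4nQ)\) and \(0<\epsilon<1/4\), then*
\[
N_\infty(n,Q,\epsilon)\ge c\,\frac{n}{\ln(4nQ)}\ln\frac1\epsilon .
\]

*Proof.* By Proposition 3.1 and Lemma 2.2, \((jk,800^{1-j}/4)\) is attainable for every \(j\ge1\). Take \(j=\lceil\ln(1/(4\epsilon))/\ln800\rceil\) and use (2.1). \(\square\)

## 4. A resisting oracle on the ball

From now on the norm is Euclidean. In Section 3, the perturbation which moves \(u_l\) into a cap was bounded at \(x^*\) by its worst case. This caused the factor \(\ln(4nQ)\). We remove it by making \(x^*\) almost orthogonal to all the perturbations.

Put
\[
L=\ln(nQ),\qquad \nu=\min\{n,(n/L)^2\},
\]
and fix integers \(m,k\) with
\[
1\le m\le2^{-32}\nu,\qquad1\le k\le m\ln n.\tag{4.1}
\]
In particular, \(n\ge2^{32}\), \(L\le2^{-16}n\) and \(kQ\le e^{2L}\). The other parameters are
\[
\delta=e^{-4L},\qquad D=\sqrt{32L},\qquad p=\min\Big\{m,\Big\lfloor\frac{n}{2^{16}L}\Big\rfloor\Big\},\qquad a_l=\sqrt{\frac n{2m}}\,e^{-l/m}.
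\]
The method may be told the whole function \(f_l\) after iteration \(l\).

**Algorithm 1 (resisting oracle)**

**Step 0. Initialization.** Set \(z_0=0\), \(A_1=H_1=\mathbb R^n\) and \(l=1\).

**Step 1. Caps.** Receive \(X_l\). For each \(q\in X_l\), let \(t_{l,q}\) be the largest number such that
\[
S_{l,q}=\{g\in H_l\cap A_l:\langle g,q\rangle\ge t_{l,q}\}
\]
satisfies \(\gamma_{H_l}(S_{l,q})\ge\delta\).

**Step 2. Direction.** Choose \(u_l\in H_l\) by Lemma 4.3, and set \(z_l=z_{l-1}-a_lu_l/|u_l|^2\).

**Step 3. Cutting planes.** Let \(g_{l,q}\) be the projection of \(u_l\) onto \(S_{l,q}\), and put \(w_{l,q}=g_{l,q}-u_l\). Answer with
\[
f_l(x)=\frac1{2\sqrt n}\max_{j\le l,\ q\in X_j}\Big\{\langle g_{j,q},x\rangle+\frac{a_j}4\Big\}.
\]

**Step 4. Admissible slopes.** Set
\[
A_{l+1}=\{g\in A_l:|\langle g,q\rangle|\le t_{l,q}\text{ for all }q\in X_l\}.
\]
Set \(H_{l+1}=H_l\cap z_l^\perp\) if \(p\) divides \(l\), and \(H_{l+1}=H_l\) otherwise.

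**Step 5. Loop.** Stop if \(l=k\). Otherwise increase \(l\) and return to Step 1.

The point \(z_k\) will serve as \(x^*\). We show in turn that the caps exist, that the directions can be chosen, and that the answers are exact but far from optimal.

### 4.1. Caps

**Lemma 4.1.** *Let \(V\subset H\) be subspaces.*

*(i) If \(A\) is closed, convex and symmetric, then \(\gamma_V(A)\ge\gamma_H(A)\).*

*(ii) If \(S\subset H\) is closed and convex with \(\gamma_H(S)\ge\delta\), then \(\gamma_V\{u:\operatorname{dist}(u,S)>D\}\le\delta\).*

*Proof.* Marginals of log-concave functions are log-concave [19]. So \(y\mapsto\gamma_V(A-y)\) is log-concave on \(H\cap V^\perp\). It is also even, and hence largest at zero. Its Gaussian average is \(\gamma_H(A)\), which proves (i).

A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by at least \(t\), in a given direction, with probability at most \(e^{-t^2/2}\) [5, Theorem 5.6]. Let \(G\) have law \(\gamma_H\). The lower tail gives \(\mathbb E\operatorname{dist}(G,S)\le\sqrt{2\ln(1/\delta)}=D/2\). The distance to \(S\) is convex, and the projection \(G_V\) of \(G\) onto \(V\) equals \(\mathbb E[G\mid G_V]\). Hence \(\mathbb E\operatorname{dist}(G_V,S)\le D/2\) by Jensen's inequality. The upper tail proves (ii). \(\square\)

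**Lemma 4.2.** *In every iteration, \(\dim H_l\ge3n/4\), the caps exist, and \(t_{l,q}\ge0\).*

*Proof.* The codimension of \(H_l\) is at most
\[
k/p\le\max\{\ln n,\ 2^{17}mL^2/n\}\le n/4 .
\]
We show by induction that \(A_l\) is closed, convex and symmetric, with
\[
\gamma_{H_l}(A_l)\ge1-2(l-1)Q\delta\ge1/2 .
\]
Assume this for \(l\). The function \(t\mapsto\gamma_{H_l}\{g\in A_l:\langle g,q\rangle\ge t\}\) is left-continuous, tends to zero, and is at least \(1/4\) at \(t=0\). So \(t_{l,q}\) exists and is nonnegative. By maximality and symmetry, the condition \(|\langle g,q\rangle|\le t_{l,q}\) removes measure at most \(2\delta\) from \(A_l\). By Lemma 4.1(i), passing to \(H_{l+1}\) does not decrease the measure. \(\square\)

### 4.2. Directions

Later movements of \(z_l\) must not destroy the decrease obtained along \(u_j\). For \(j\le l\), define the slack
\[
s_{j,l}=a_j/4-\langle u_j,z_l-z_j\rangle .
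\]
We use the two potentials
\[
\Phi_l=\sum_{j\le l}\frac{a_{l+1}^2}{s_{j,l}^2},\qquad
\Psi_l=\sum_{j\le l}\sum_{q\in X_j}\exp\Big(\frac{24L}{a_j}\langle w_{j,q},z_l-z_j\rangle+L\frac{a_l^2}{a_j^2}\Big),
\]
with \(\Phi_0=\Psi_0=0\).

**Lemma 4.3.** *The vectors \(u_l\in H_l\) can be chosen successively so that the following hold for every \(l\le k\).*

*(i) \(u_l\perp z_{l-1}\), \(\ n/4\le|u_l|^2\le2n\), and \(|w_{l,q}|\le D\) for all \(q\in X_l\).*

*(ii) \(s_{j,l}>0\) for all \(j\le l\), and \(\Phi_l\le n/8\).*

*(iii) \(\Psi_l\le lQe^L\).*

*Proof.* Assume the assertions before iteration \(l\). For \(j<l\) put \(y_j=a_l/s_{j,l-1}\), so that \(\sum_jy_j^2\le n/8\). Let \(V\) consist of the vectors in \(H_l\) which are orthogonal to
\[
z_{l-1},\qquad\sum_{j<l}y_j^3u_j,\qquad\text{and every }u_j\text{ with }y_j>1 .
\]
Then \(\dim V\ge3n/4-2-n/8\ge n/2\). Let \(E\) be the set of \(u\in V\) which satisfy

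(a) \(n/4\le|u|^2\le2n\);

(b) \(|\langle u_j,u\rangle|\le n/8\) for all \(j<l\);

(c) \(\sum_{j<l}y_j^2\langle u_j,u\rangle^2\le2n^2\);

(d) both \(u\) and \(-u\) are within distance \(D\) of every cap \(S_{l,q}\).

Under \(\gamma_V\), condition (a) fails with probability at most \(32/n\), by Chebyshev's inequality. Condition (b) fails with probability at most \(2ke^{-n/256}\). The sum in (c) has mean at most \(n^2/4\), so (c) fails with probability at most \(1/8\). By Lemma 4.1(ii), (d) fails with probability at most \(2Q\delta\). Therefore \(E\) is symmetric and \(\gamma_V(E)\ge1/2\). Every choice \(u_l\in E\) gives (i).

Every choice \(u_l\in E\) also gives (ii). Indeed,
\[
s_{j,l}=s_{j,l-1}(1+\xi_j),\qquad \xi_j=y_j\langle u_j,u_l\rangle/|u_l|^2\qquad(j<l).
\]
If \(y_j>1\), then \(\xi_j=0\). Otherwise \(|\xi_j|\le1/2\) by (a) and (b). So the slacks remain positive. The definition of \(V\) gives \(\sum_jy_j^2\xi_j=0\), and (a), (c) give \(\sum_jy_j^2\xi_j^2\le32\). We have \((1+\xi)^{-2}\le1-2\xi+8\xi^2\) for \(|\xi|\le1/2\), and \(s_{l,l}=a_l/4\). Hence
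\[
\Phi_l=e^{-2/m}\Big(16+\sum_{j<l}\frac{y_j^2}{(1+\xi_j)^2}\Big)\le e^{-2/m}\Big(\frac n8+272\Big)\le\frac n8,
\]
where the last inequality uses \(m\le n/1088\).

To obtain (iii), draw \(u_l\) from \(\gamma_V\) conditioned on \(E\). Fix \(j<l\) and \(q\in X_j\), and put
\[
Y=\frac{24L}{a_j}\langle w_{j,q},z_l-z_{l-1}\rangle,\qquad v=\frac{96La_l}{na_j}\,w_{j,q}.
\]
Then \(Y\) is an odd function of \(u_l\), and \(|Y|\le|\langle v,u_l\rangle|\) on \(E\). The conditional law is symmetric and has density at most \(2\) with respect to \(\gamma_V\). Thus
\[
\mathbb Ee^Y=\mathbb E\cosh Y\le1+2(e^{|v|^2/2}-1)\le e^{|v|^2}.
\]
By \(|w_{j,q}|\le D\) and (4.1),
\[
|v|^2\le\frac{2^{19}L^3}{n^2}\,\frac{a_l^2}{a_j^2}\le\frac{2L}m\,\frac{a_l^2}{a_j^2}\le L\,\frac{a_{l-1}^2-a_l^2}{a_j^2}.
\]
So the expectation of the term \((j,q)\) of \(\Psi_l\) is at most the corresponding term of \(\Psi_{l-1}\). Choose \(u_l\in E\) for which the sum of these terms is at most \(\Psi_{l-1}\). Each new term, with \(j=l\), equals \(e^L\). This proves (iii). \(\square\)

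### 4.3. Lower bound

**Lemma 4.4.** *We have \(|z_k|\le1\), and \(\langle g_{l,q},z_k\rangle\le-a_l/2\) for all \(l\le k\) and \(q\in X_l\).*

*Proof.* Since \(u_l\perp z_{l-1}\),
\[
|z_k|^2=\sum_{l=1}^k\frac{a_l^2}{|u_l|^2}\le\frac4n\cdot\frac n{2m}\cdot\frac1{e^{2/m}-1}\le1 .
\]
For the second assertion, write
\[
\langle g_{l,q},z_k\rangle=\langle u_l,z_l\rangle+\langle u_l,z_k-z_l\rangle+\langle w_{l,q},z_k-z_l\rangle+\langle w_{l,q},z_l\rangle .
\]
The first term equals \(-a_l\). The second is less than \(a_l/4\), since \(s_{l,k}>0\). Each term of \(\Psi_k\) is at most \(kQe^L\le e^{3L}\), so the third is at most \(a_l/8\).

For the fourth term, let \(i\ge0\) be the largest multiple of \(p\) smaller than \(l\). Then \(z_i\perp H_l\), while \(w_{l,q}\) and \(u_{i+1},\dots,u_l\) belong to \(H_l\). In particular \(u_j\perp z_{j-1}-z_i\) for \(i<j\le l\). Since \(l-i\le p\le m\),
\[
\langle w_{l,q},z_l\rangle^2\le D^2|z_l-z_i|^2
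=D^2\sum_{j=i+1}^l\frac{a_j^2}{|u_j|^2}
\le32L\cdot\frac{4e^2p}{n}\,a_l^2\le\frac{a_l^2}{64}.
\]
The four terms therefore sum to at most \(-a_l/2\). \(\square\)

**Proposition 4.5.** *Assume (4.1), and put \(\eta=e^{-k/m}/(12\sqrt m)\). The functions of Algorithm 1 are convex and 1-Lipschitz, and the following hold.*

*(i) For \(q\in X_l\), we have \(f_l(q)\ge0\), and \(f_k=f_l\) within distance \(\eta/(2m)\) of \(q\).*

*(ii) \(f_k(z_k)\le-\eta\).*

*In particular, \((k,\eta)\) is attainable.*

*Proof.* The Lipschitz bound follows from \(|g_{l,q}|\le\sqrt{2n}+D\le2\sqrt n\). Note also that \(a_k/(8\sqrt n)\ge\eta\). Together with Lemma 4.4, this gives (ii).

Let \(q\in X_l\). Since \(g_{l,q}\in S_{l,q}\),
\[
2\sqrt n\,f_l(q)\ge t_{l,q}+a_l/4\ge0 .
\]
Every later slope belongs to \(A_{l+1}\), so its inner product with \(q\) is at most \(t_{l,q}\). Each later piece therefore lies below \(f_l\) at \(q\) by at least
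\[
\frac{a_l-a_{l+1}}{8\sqrt n}\ge\frac{a_k}{8m\sqrt n}\ge\frac\eta m .
\]
The Lipschitz bound now gives (i). By (i) and induction, a method run on the fixed function \(f_k\) makes the queries \(X_1,\dots,X_k\). Thus (R1) and (R2) hold. \(\square\)

**Theorem 4.6.** *Let \(0<\epsilon\le1/34\) and \(\nu=\min\{n,(n/\ln(nQ))^2\}\).*

*(i) If \(\nu\ge2^{32}\), there is an attainable pair \((k,\eta)\) with \(\eta>\epsilon\) and*
\[
N_2(n,Q,\epsilon)\ge k\ge c\,\nu\ln\Big(1+\frac1{\nu\epsilon^2}\Big).
\]

*(ii) If \(n\ge2^{34}\) and \(1\le Q\le\exp(\sqrt n)\), then*
\[
c\,n\ln\Big(1+\frac1{n\epsilon^2}\Big)\le N_2(n,Q,\epsilon)\le N_2(n,1,\epsilon)\le C\,n\ln\Big(1+\frac1{n\epsilon^2}\Big).
\]

*Proof.* Put \(M=\lfloor2^{-32}\nu\rfloor\) and \(\Lambda=\ln(1+1/(\nu\epsilon^2))\). By (2.1), for (i) we only have to find the pair. There are three cases.

*Case 1: \(\nu\epsilon^2\ge1\).* Apply Proposition 4.5 with \(k=m=\min\{M,\lfloor(34\epsilon)^{-2}\rfloor\}\). Then \(\eta\ge1/(33\sqrt m)>\epsilon\) and \(k\ge c\epsilon^{-2}\ge c\nu\Lambda\).

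*Case 2: \(\nu\epsilon^2<1\) and \(\epsilon\ge n^{-8}\).* Let \(T=\ln(1/(13\epsilon\sqrt M))\). Then \(T\ge1+\Lambda/2\) and \(\Lambda\le17\ln n\). Apply Proposition 4.5 with \(m=M\) and \(k=\lfloor M\min\{T,\ln n\}\rfloor\). This gives \(\eta\ge13\epsilon/12\) and \(k\ge c\nu\Lambda\).

*Case 3: \(\epsilon<n^{-8}\).* By Proposition 4.5, the pair with \(k_0=\lfloor M\ln n\rfloor\) and \(\eta_0=1/(12n^{3/2})\) is attainable. Since \(\eta_0^2/50\ge n^{-4}\), Lemma 2.2 shows that \((jk_0,n^{-4j})\) is attainable for every \(j\ge1\). Take
\[
j=\Big\lceil\frac{\ln(1/\epsilon)}{4\ln n}\Big\rceil-1\ge\frac{\ln(1/\epsilon)}{8\ln n}.
\]
Then \(n^{-4j}>\epsilon\) and \(jk_0\ge c\nu\ln(1/\epsilon)\). Since \(\Lambda\le3\ln(1/\epsilon)\), (i) is proved.

Under the assumptions of (ii), \(\ln(nQ)\le2\sqrt n\), so \(n/4\le\nu\le n\). The lower bound follows from (i), and the upper bound from Proposition 2.3. \(\square\)

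If \((k,\eta)\) is attainable for the Euclidean norm, dividing the function by \(\sqrt n\) shows that \((k,\eta/\sqrt n)\) is attainable for the maximum norm. Consequently \(N_\infty(n,Q,\epsilon)\ge cn\ln(1/\epsilon)\) for \(n\ge2^{34}\), \(Q\le\exp(\sqrt n)\) and \(\epsilon\le n^{-2}\). This matches the sequential complexity on the cube.

## 5. Application to Lagrangian relaxation

Consider the problem
\[
\text{maximize } v(z)\quad\text{subject to } h(z)=0,\quad z\in Z,\tag{P}
\]
where \(Z\) is compact and convex, \(v\) and \(h\) are linear, and \(h\) maps \(Z\) into the Euclidean unit ball of \(\mathbb R^n\). Assume that an optimal multiplier of norm at most one exists.

In each iteration, a Lagrangian method chooses at most \(Q\) multipliers \(x\). For each of them it receives a maximizer of \(v(z)-\langle x,h(z)\rangle\) over \(Z\), and it has no other access to \(Z\). As in [12, Section 5], it recovers a primal point \(\bar z\) as a convex combination of these maximizers.

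**Theorem 5.1.** *Let \(n\ge2^{34}\), \(Q\le\exp(\sqrt n)\) and \(0<\epsilon\le1/102\). A deterministic Lagrangian method which guarantees*
\[
|h(\bar z)|\le\epsilon,\qquad v(\bar z)\ge\operatorname{opt}(\mathrm P)-\epsilon
\]
*for all such problems needs at least \(cn\ln(1+1/(n\epsilon^2))\) iterations in the worst case, even if all subproblems are solved exactly.*

*Proof.* Let \(F\) be convex and 1-Lipschitz with \(F\ge|\cdot|-2\). Its conjugate \(F^*\) is at most \(2\) on the unit ball and is infinite outside it. Hence \(F\) is the dual function of (P) for the compact convex set
\[
Z_F=\{(v,h)\in\mathbb R\times\mathbb R^n:\ |h|\le1,\ -2\le v\le-F^*(-h)\},
\]
and \(\operatorname{opt}(\mathrm P)=\min F\). At a multiplier \(x\), let the oracle return the maximizer for which \(-h\) is the least-norm element of \(\partial F(x)\). This answer depends only on the germ of \(F\) at \(x\).

Theorem 4.6, applied with \(3\epsilon\), gives an attainable pair with \(\eta>3\epsilon\) and \(k\ge cn\ln(1+1/(n\epsilon^2))\). Running the Lagrangian method on \(F=\max\{f,|\cdot|-2\}\) defines a method for \(f\). Choose \(f,x^*\) as in Definition 2.1. Then \(F\ge0\) at the queries of the first \(k\) iterations, and \(F(x^*)\le-\eta\).

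The function \(\tilde F=\max\{F,-\eta/4\}\) has the same germs at these queries. Its primal problem has optimal value \(-\eta/4\) and optimal multiplier \(x^*\). Every maximizer returned for this problem in the first \(k\) iterations defines an affine minorant of \(F\). Any convex combination \(\bar z\) of them with \(|h(\bar z)|\le\epsilon\) therefore satisfies
\[
v(\bar z)\le F(x^*)+\langle x^*,h(\bar z)\rangle\le-\eta+\epsilon<-\eta/4-\epsilon .
\]
So \(k\) iterations do not suffice. \(\square\)

## 6. Smooth objectives and limited randomness

Proposition 4.5(i) gives exactness on a ball of known radius around each query. We can therefore apply the local smoothing argument of Guzmán and Nemirovski [11].

**Proposition 6.1.** *Let \(n\ge2^{34}\), \(Q\le\exp(\sqrt n)\) and \(0<\epsilon\le10^{-4}\). A deterministic method which minimizes every convex function with 1-Lipschitz gradient over the unit ball within \(\epsilon\) needs at least \(c\min\{n,\epsilon^{-1/2}\}\) iterations.*

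*Proof.* Use Algorithm 1 with \(k=m=\min\{\lfloor2^{-32}\nu\rfloor,\lfloor1/(100\sqrt\epsilon)\rfloor\}\), and put \(\chi=\eta/(4m)\). In iteration \(l\), give the method the germs of \(\chi f_l^\chi\), where
\[
f^\chi(x)=\min_y\{f(y)+|x-y|^2/(2\chi)\}.
\]
For convex 1-Lipschitz \(f\), the minimizer is within distance \(\chi\) of \(x\), the gradient of \(\chi f^\chi\) is 1-Lipschitz, and \(f-\chi/2\le f^\chi\le f\). By Proposition 4.5(i), all answers are thus correct for \(\chi f_k^\chi\). The value of this function at any query exceeds its value at \(z_k\) by at least
\[
\chi(\eta-\chi/2)\ge\frac{\eta^2}{8m}>\frac{1}{10^4m^2}\ge\epsilon .
\]
As in (2.1), at least \(m\) iterations are needed. \(\square\)

Thus, for \(\epsilon\ge n^{-2}\), the accelerated gradient method [18] has the optimal order among these parallel methods.

The large range of \(Q\) also limits what a short random seed can achieve.

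**Proposition 6.2.** *Let \(n\ge2^{34}\), \(0<\epsilon\le1/34\) and \(2^bQ\le\exp(\sqrt n)\). Suppose that a randomized method uses at most \(b\) random bits and \(N\) iterations, and that for every convex 1-Lipschitz \(f\) it finds an \(\epsilon\)-optimal point in the Euclidean unit ball with positive probability. Then \(N\ge cn\ln(1+1/(n\epsilon^2))\).*

*Proof.* Run all \(2^b\) seeds simultaneously, and query all outputs in iteration \(N+1\). This deterministic method has at most \(2^bQ\) queries per iteration and always queries an \(\epsilon\)-optimal point. For the attainable pair of Theorem 4.6, this requires \(N+1>k\). \(\square\)

## 7. Conclusions and further research

In high dimension, up to \(\exp(\sqrt n)\) exact evaluations per iteration improve the worst-case iteration count of deterministic Lipschitz convex minimization on the Euclidean ball by at most a constant factor. No choice of stabilizing term or bundle management changes this, and primal recovery obeys the same lower bound. Our constants are very small and the hard function depends on the method, so the results do not predict the behavior on a given practical problem.

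Three questions remain open here. For \(\ln Q\) larger than \(\sqrt n\), Theorem 4.6(i) replaces the dimension by about \((n/\ln Q)^2\), and we have no matching method. On the cube at constant accuracy, we do not know whether the factor \(\ln(4nQ)\) in Theorem 3.2 is necessary. Finally, our construction gives no new bound for methods with unlimited randomness.
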